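# Offline Nonlinear Acceleration Cannot Improve the Worst-Case Rate of a Fixed-Coefficient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline nonlinear acceleration estimates a minimizer from the finished run of a first-order method. On quadratics, it brings every nondegenerate multistep method to the Chebyshev rate. We determine how much it can gain in the worst case over smooth, strongly convex functions with inverse condition number $\kappa$, in unrestricted dimension. Consider any first-order method whose coefficients are fixed in advance, possibly varying with time. After $N$ gradients, no post-processing reduces the worst-case distance to the minimizer by more than a factor $1+2N\sqrt\kappa$, compared with stopping the method at the best predetermined iteration. In particular, none improves a linear worst-case rate. This holds for nonlinear and randomized rules with access to function values. For $\kappa\le 1/4$, we construct a method that attains this factor up to an absolute constant. The bound follows from a finer inequality, which is an equality at every $N$ for the optimal method of Taylor and Drori.

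## 1 Introduction

A first-order method usually returns one iterate and discards the others. Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and $\kappa=\mu/L\in(0,1)$. Starting from $y_0=x_0$, a multistep method computes

$$
x_i=y_{i-1}-\tfrac1L\nabla f(y_{i-1}),\qquad y_i=\sum_{j=1}^i\big(\alpha^{(i)}_jx_j+\beta^{(i)}_jy_{j-1}\big),\tag{1}
$$

where the coefficients of each $y_i$ sum to one. We call it a *fixed-coefficient method* if these numbers are chosen before the run. They may depend on $i$, $\mu$, $L$ and the budget $N$. The queries $y_i$ can then follow gradient descent with any step-size schedule, the heavy-ball method, or Nesterov's method with or without scheduled restarts.

Scieur, Oyallon, d'Aspremont and Bach [1] extended regularized nonlinear acceleration (RNA) to the class (1). Its offline version combines the iterates of a finished run, with weights computed from their residuals. If $f$ is quadratic and all $\alpha_i^{(i)}\neq0$, the unregularized output converges at the Chebyshev rate

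$$
\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^{N},
$$

however slow the underlying method is [1, Theorem 2.3]. For functions with a Lipschitz Hessian, they recover this bound in the limit where $N$ is fixed and the distance to $x^*$ tends to zero [1, Propositions 4.3 and 4.4].

On quadratics, post-processing can thus gain a factor exponential in $N$. Two questions remain for general $f$.

1. Can RNA, or any other post-processing, improve the worst-case linear rate of some fixed-coefficient method?
2. If not, what is the largest factor it can gain?

**Contributions.** Let $W_i$ be the worst-case value of $\|x_i-x^*\|/\|x_0-x^*\|$. Let $\mathcal E_N$ be the corresponding error of the best post-processing of $N$ oracle calls. Worst cases range over all dimensions. We prove the following for fixed-coefficient methods.

- Post-processing is never much better than early stopping (Corollary 3.4):
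$$
\frac{\min_{i\le N}W_i}{1+2N\sqrt\kappa}\;\le\;\mathcal E_N\;\le\;\min_{i\le N}W_i .
$$
If $W_i\ge c\rho^i$ for all $i$, with $\rho<1$, this lower bound passes to $\mathcal E_N$ with a loss independent of $N$.
- Both bounds are tight up to absolute constants, for $\kappa\le1/4$ and $1-\rho\le\sqrt\kappa/100$ (Theorem 4.3). The inequality behind them is attained exactly, for every $N$ and $\kappa$ (Proposition 4.2).
- The error $\mathcal E_N$ is given by a semidefinite program, and linear combinations with fixed weights come arbitrarily close to it (Theorem 2.3).
- When all $\alpha_i^{(i)}\ne0$, a Lipschitz Hessian leaves $\mathcal E_N$ unchanged as long as the initial distance is unrestricted (Proposition 2.4). The locality assumption in [1] therefore cannot be removed.

The lower bounds do not cover methods whose coefficients depend on the observed gradients, such as online RNA. Section 4.3 shows that they fail for some adaptive methods.

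### 1.1 Related work

RNA was introduced in [2] and extended to nonsymmetric iterations in [3]. Barré, Taylor and d'Aspremont [4] give nonasymptotic guarantees for its constrained form. All three works treat the nonlinearity as a perturbation.

Drori and Taylor [5] found the exact minimax error over all first-order methods, which is attained by the information-theoretic exact method (ITEM) [6]. Their lower bound allows arbitrary outputs, but its rate is $1-\sqrt\kappa$ whichever method produced the queries. It leaves open whether a slower method can be brought to that rate afterwards. Bounds for particular methods, such as the exact rate of Nesterov's method by Pokutta and Stellato [7], concern the iterates themselves. We show that such bounds extend to every post-processing, up to polynomial factors.

The closest question is that of Luner and Grimmer [8], pursued in [9]. They study averaging and simple linear extrapolation of gradient descent on smooth convex functions. The works [10, 11] design optimal continuations of an observed history. To our knowledge, no earlier result compares arbitrary post-processing with the iterates of an arbitrary fixed-coefficient method.

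Section 2 uses known tools. Interpolation and semidefinite duality come from performance estimation [12, 13]. Hiding the minimizer in an unexplored direction is standard in oracle lower bounds [5]. Locating it from steps of length $1/L$ and $1/\mu$ is the idea of geometric descent [14]. Our multipliers are the doubly hyperdominant matrices of Willems and Brockett [15], and splitting a multiplier into causal and anticausal factors is classical in stability theory [16]. The new step, in Section 3, uses this factorization to turn a guarantee for an extrapolated point into a guarantee for an iterate.

## 2 Offline Acceleration of Multistep Algorithms

We rescale so that $L=1$ and $\mu=\kappa$. Let $\mathcal F_\kappa$ be the set of $1$-smooth, $\kappa$-strongly convex functions on $\mathbb R^d$, for any $d$. Put $g_i=\nabla f(y_{i-1})$. Since $g_i=y_{i-1}-x_i$, fixed-coefficient methods are exactly those of the form

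$$
x_i=y_{i-1}-g_i,\qquad y_i=x_0-\sum_{j=1}^i h_{ij}g_j,\tag{2}
$$

with fixed real numbers $h_{ij}$, and $h_{ii}=\alpha_i^{(i)}$. We fix one such method throughout Sections 2 and 3.

An *extrapolation rule* is any map, possibly randomized, from the data $(y_i,f(y_i),\nabla f(y_i))_{0\le i<N}$ to a point $y^{\rm extr}$. Define

$$
\mathcal E_N=\inf_{\text{rules}}\ \sup_{f,x_0}\frac{\mathbb E\|y^{\rm extr}-x^*\|}{\|x_0-x^*\|},\qquad
W_i=\sup_{f,x_0}\frac{\|x_i-x^*\|}{\|x_0-x^*\|},\qquad
V_i=\sup_{f,x_0}\frac{\|y_i-x^*\|}{\|x_0-x^*\|},
$$

where $f\in\mathcal F_\kappa$ and $x_0\ne x^*$. A rule may return an iterate or a query, so $\mathcal E_N\le W_i$ for $1\le i\le N$ and $\mathcal E_N\le V_i$ for $0\le i<N$. In particular $\mathcal E_N\le W_1\le1-\kappa$.

On $f(x)=\lambda x^2/2$, both $x_i/x_0$ and $y_i/x_0$ are polynomials in $\lambda$ of degree at most $i$, equal to one at $\lambda=0$. The extremal property of Chebyshev polynomials on $[\kappa,1]$ [17] gives

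$$
\min\{W_i,V_i\}\ge\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^{i}>0.\tag{3}
$$

### 2.1 Formal Trajectories

A *formal trajectory* is obtained by inserting arbitrary vectors $x_0,g_1,\dots,g_N$ in (2). We set

$$
u_i=g_i-\kappa y_{i-1},\qquad\text{so that}\qquad x_i+u_i=(1-\kappa)y_{i-1}.\tag{4}
$$

This change of variables is triangular. We may therefore prescribe $x_0,u_1,\dots,u_N$ freely, and $x_i+u_i$ is a fixed linear combination of $x_0,u_1,\dots,u_{i-1}$.

A trajectory is *genuine* if it is produced by some $f\in\mathcal F_\kappa$ with $x^*=0$ and $f(0)=0$. By translation, genuine trajectories suffice to compute $W_i$ and $V_i$.

Real numbers $(\phi_i,\psi_i)_{1\le i\le N}$ are *labels* of a formal trajectory if

$$
\langle u_i,x_j\rangle\le\phi_i+\psi_j\quad\text{for all }i,j,\qquad\text{with equality when }i=j.\tag{5}
$$

Their *slack* is $S=\min_i\phi_i+\min_j\psi_j$. The next proposition restates the interpolation inequalities of [13] in these variables.

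**Proposition 2.1.** *Consider a genuine trajectory and let $H=f-\frac\kappa2\|\cdot\|^2$. Then*

$$
\psi_i=(1-\kappa)H(y_{i-1})-\tfrac12\|u_i\|^2,\qquad \phi_i=\langle u_i,x_i\rangle-\psi_i
$$

*are nonnegative labels. This also holds for $\kappa=0$ if the origin is a minimizer and $f(0)=0$.*

**Proof.** The function $H$ is convex and $(1-\kappa)$-smooth, with $\nabla H(y_{i-1})=u_i$. Hence

$$
H(y_{j-1})\ge H(y_{i-1})+\langle u_i,y_{j-1}-y_{i-1}\rangle+\frac{\|u_j-u_i\|^2}{2(1-\kappa)}.
$$

Multiplying by $1-\kappa$ and using (4) gives $\psi_j\ge\psi_i+\langle u_i,x_j-x_i\rangle$, which is (5). The same computation applies when one of the two points is the origin, where $x$, $u$, $\phi$ and $\psi$ all vanish. This gives $\psi_j\ge0$ and $\phi_i\ge0$. ∎

### 2.2 Hiding the Minimizer

Slack measures how far the minimizer can move without changing the data. Define

$$
\gamma_N=\frac{\kappa\,\mathcal E_N^2}{1-\mathcal E_N^2},\qquad\text{that is,}\qquad \mathcal E_N^2=\frac{\gamma_N}{\gamma_N+\kappa}.\tag{6}
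$$

**Proposition 2.2.** *If a formal trajectory has labels with slack $S$, then $S\le\gamma_N\|x_0\|^2$.*

**Proof.** We may assume $S>0$. Only inner products matter, so we place $x_0,u_1,\dots,u_N$ in a hyperplane of $\mathbb R^{N+2}$ through the origin, with unit normal $\mathbf n$. Let $\delta=\sqrt{S/\kappa}$ and add an index $\star$ with

$$
x_\star=\delta\mathbf n,\qquad u_\star=-\kappa\delta\mathbf n,\qquad \phi_\star=-\min_j\psi_j,\qquad\psi_\star=-\min_i\phi_i .
$$

Condition (5) still holds. Indeed, $\langle u_\star,x_\star\rangle=-S=\phi_\star+\psi_\star$, and the other new inner products vanish.

Let $\Psi(x)=\max_i\{\langle u_i,x\rangle-\phi_i\}$, where the maximum includes $\star$. By (5), the maximum at $x_j$ is attained by $i=j$, so $u_j\in\partial\Psi(x_j)$. The Moreau envelope

$$
\widetilde\Psi(p)=\min_x\Big\{\Psi(x)+\tfrac12\|x-p\|^2\Big\}
$$

is convex and $1$-smooth, and satisfies $\nabla\widetilde\Psi(x_j+u_j)=u_j$. Therefore

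$$
f_+(y)=\frac\kappa2\|y\|^2+\frac{1}{1-\kappa}\widetilde\Psi\big((1-\kappa)y\big)
$$

belongs to $\mathcal F_\kappa$. By (4), $\nabla f_+(y_{j-1})=\kappa y_{j-1}+u_j=g_j$. Likewise $\nabla f_+(\delta\mathbf n)=\kappa\delta\mathbf n+u_\star=0$.

Let $f_-$ be the reflection of $f_+$ in the hyperplane. The method produces identical data on $f_+$ and $f_-$, whose minimizers are $\pm\delta\mathbf n$. By the triangle inequality, any rule has expected error at least $\delta$ on one of them. Thus $\delta^2\le\mathcal E_N^2(\|x_0\|^2+\delta^2)$, which is the claim. ∎

This argument alone does not give our lower bound, because a slowly converging trajectory can have zero slack. For example, every $u_i$ vanishes on $f=\frac\kappa2\|\cdot\|^2$, which is a worst case for gradient descent with step $1/L$. We therefore pass to the dual.

### 2.3 Optimal Extrapolation

A square matrix $\Lambda$ is a *multiplier* if its off-diagonal entries are nonpositive and its row sums $r_i$ and column sums $c_j$ are nonnegative. By Proposition 2.1, every multiplier of size $k\le N$ satisfies

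$$
\sum_{i,j\le k}\Lambda_{ij}\langle u_i,x_j\rangle\ \ge\ \sum_{i\le k}r_i\phi_i+\sum_{j\le k}c_j\psi_j\ \ge\ 0\qquad\text{on genuine trajectories.}\tag{7}
$$

A *certificate of level $\gamma\ge0$* is an $N\times N$ multiplier whose entries sum to one, such that

$$
\sum_{i,j\le N}\Lambda_{ij}\langle u_i,x_j\rangle\le\gamma\|x_0\|^2\qquad\text{on all formal trajectories.}\tag{8}
$$

Condition (8) is a linear matrix inequality in $(\Lambda,\gamma)$. Each certificate gives an extrapolation rule.

> **Algorithm 1: Extrapolation with fixed weights**
>
> **Data:** The first $N$ steps of (2).
>
> **Parameters:** A certificate of level $\gamma$, with row sums $r_i$ and column sums $c_i$.
>
> 1. Compute the long steps $\tilde x_i=y_{i-1}-g_i/\kappa$.
> 2. Return $\displaystyle y^{\rm extr}=\frac{\gamma}{\gamma+\kappa}\,x_0+\frac{\kappa}{\gamma+\kappa}\sum_{i=1}^N\frac{c_ix_i+r_i\tilde x_i}{2}$.

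**Theorem 2.3.**

1. *For every $\gamma>\gamma_N$, there is a certificate of level $\gamma$ with positive row and column sums.*
2. *Given a certificate of level $\gamma$, Algorithm 1 satisfies $\|y^{\rm extr}-x^*\|^2\le\frac{\gamma}{\gamma+\kappa}\|x_0-x^*\|^2$ for all $f\in\mathcal F_\kappa$.*

*Consequently, $\gamma_N$ is the infimum of the levels of certificates.*

**Proof.** For the first statement, let $Z$ range over the Gram matrices of $(x_0,u_1,\dots,u_N)$ with trace one, which form a compact convex set. Let $\Lambda$ range over the convex set of multipliers with total sum one. The function

$$
F(Z,\Lambda)=\sum_{i,j}\Lambda_{ij}\langle u_i,x_j\rangle-\gamma\|x_0\|^2
$$

is continuous and affine in each argument.

For fixed $Z$, maximizing the slack is a linear program: maximize $a+b$ subject to (5), $\phi_i\ge a$ and $\psi_j\ge b$. Its dual minimizes $\sum_{i,j}\Lambda_{ij}\langle u_i,x_j\rangle$ over our set of multipliers, and is feasible since $I/N$ is in that set. Hence

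$$
\inf_\Lambda F(Z,\Lambda)=S(Z)-\gamma\|x_0\|^2,
$$

where $S(Z)$ is the largest slack, or $-\infty$ if there are no labels.

This quantity is negative for every $Z$. If $x_0\ne0$, this follows from Proposition 2.2. Suppose that $x_0=0$ and $S(Z)\ge0$. Then $\langle u_i,x_i\rangle\ge0$ for all $i$. If $u_1=\dots=u_{i-1}=0$, equation (4) gives $x_i=-u_i$, so $u_i=0$. By induction $Z=0$, which contradicts $\operatorname{tr}Z=1$.

The function $\inf_\Lambda F(\cdot,\Lambda)$ is upper semicontinuous, so it attains a negative maximum. Sion's minimax theorem [18], which needs only one of the two convex sets to be compact, gives $\inf_\Lambda\max_ZF<0$. Choose $\Lambda$ with $\max_ZF(Z,\Lambda)<0$. This strict inequality persists for $(1-\eta)\Lambda+\eta I/N$ with small $\eta>0$. That matrix has positive row and column sums, and satisfies (8) by homogeneity.

For the second statement, the weights of Algorithm 1 sum to one, so we may assume that the trajectory is genuine. Translating all its points by $-z$ while keeping the $g_i$ gives a formal trajectory. By (8),

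$$
Q(z)=\gamma\|x_0-z\|^2-\sum_{i,j}\Lambda_{ij}\langle u_i+\kappa z,\,x_j-z\rangle\ge0\qquad\text{for all }z.
$$

Expanding and using $u_i=-\kappa\tilde x_i$, we find $Q(z)=Q(y^{\rm extr})+(\gamma+\kappa)\|z-y^{\rm extr}\|^2$. By (7),

$$
(\gamma+\kappa)\|y^{\rm extr}\|^2\le Q(0)\le\gamma\|x_0\|^2 .
$$

The last claim follows from the two statements and (6). ∎

### 2.4 Functions with a Lipschitz Hessian

**Proposition 2.4.** *Assume that all $h_{ii}\ne0$, and let $M>0$. The value $\mathcal E_N$ is unchanged if $f$ is restricted to $C^\infty$ functions with an $M$-Lipschitz Hessian, with $x_0$ unrestricted. This remains true if the rule receives all derivatives of $f$ at the queries.*

**Proof.** Let $\mathcal E_N'\le\mathcal E_N$ be the value with both modifications, and define $\gamma_N'$ as in (6). It suffices to prove Proposition 2.2 with $\gamma_N'$. The proof of Theorem 2.3 then gives certificates of every level above $\gamma_N'$, so $\mathcal E_N\le\mathcal E_N'$.

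Run the method on $\frac12y^TAy$ from the all-ones vector, where $A$ is diagonal with $N+1$ distinct entries in $(\kappa,1)$. The query $y_i$ is a polynomial in $A$ of degree exactly $i$ applied to that vector, so the queries are distinct and nonzero. The numbers $\phi_i=\psi_i=\frac12\langle u_i,x_i\rangle$ are thus positive, and for $i\neq j$,

$$
\phi_i+\psi_j-\langle u_i,x_j\rangle=\tfrac12(y_{i-1}-y_{j-1})^T(A-\kappa I)(I-A)(y_{i-1}-y_{j-1})>0 .
$$

Now take any labeled formal trajectory with slack $S>0$. Add to its Gram matrix and labels $\eta>0$ times those of the quadratic run. Repeat the construction of Proposition 2.2, keeping the original values of $\delta$, $\phi_\star$ and $\psi_\star$. All inequalities (5) with $i\ne j$ are now strict, including those that involve $\star$.

Hence $\Psi$ is affine near each $x_j$. It follows that $\nabla f_+(y)=\kappa y+u_j$ near $y_{j-1}$, and $\nabla f_+(y)=\kappa y+u_\star$ near $\delta\mathbf n$. Convolve $f_+$ with a smooth radial probability density of small support. This preserves these gradients on smaller neighborhoods, and gives a $C^\infty$ function in $\mathcal F_\kappa$ with bounded third derivative. It coincides with its reflection near every query.

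Finally, replace $f_\pm$ by $R^2f_\pm(\cdot/R)$ and $x_0$ by $Rx_0$. For large $R$ the Hessian is $M$-Lipschitz, and relative errors are unchanged. As before, we get $S\le\gamma_N'(\|x_0\|^2+O(\eta))$, and we let $\eta\to0$. ∎

## 3 Lower Bound on Offline Acceleration

We now show that a certificate of low level forces one of the iterates to be accurate on every function.

### 3.1 Factorizing a Certificate

Fix $\gamma>\gamma_N$ and a certificate $\Lambda^{(N)}$ as in Theorem 2.3. We eliminate its indices in reverse order. Given the $k\times k$ matrix $\Lambda^{(k)}$, put $\pi_k=\Lambda^{(k)}_{kk}$ and

$$
\Lambda^{(k-1)}_{ij}=\Lambda^{(k)}_{ij}-\frac{\Lambda^{(k)}_{ik}\Lambda^{(k)}_{kj}}{\pi_k},\qquad i,j<k .
$$

Write $r_i^{(k)}$, $c_j^{(k)}$ and $m_k$ for the row sums, column sums and total sum of $\Lambda^{(k)}$. Thus $m_N=1$ and $m_0=0$.

**Proposition 3.1.** *Each $\Lambda^{(k)}$ is a multiplier with positive row and column sums, and $\pi_k\ge\max\{r_k^{(k)},c_k^{(k)}\}>0$. Moreover,*

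$$
r_i^{(k-1)}=r_i^{(k)}+\frac{|\Lambda^{(k)}_{ik}|\,r_k^{(k)}}{\pi_k},\qquad
c_j^{(k-1)}=c_j^{(k)}+\frac{c_k^{(k)}\,|\Lambda^{(k)}_{kj}|}{\pi_k},\qquad
m_k-m_{k-1}=\frac{r_k^{(k)}c_k^{(k)}}{\pi_k}.\tag{9}
$$

**Proof.** We use downward induction. If $\Lambda^{(k)}$ is a multiplier with positive sums, the bound on $\pi_k$ holds because off-diagonal entries are nonpositive. The expression defining $\Lambda_{ij}^{(k-1)}$ vanishes when $i=k$ or $j=k$. Summing it over $j\le k$, over $i\le k$, or over both therefore gives (9), and the sums stay positive. The subtracted term is nonnegative, so off-diagonal entries stay nonpositive. ∎

For a formal trajectory, define

$$
\bar u_k=\frac1{\sqrt{\pi_k}}\sum_{i\le k}\Lambda^{(k)}_{ik}u_i,\qquad
\bar x_k=\frac1{\sqrt{\pi_k}}\sum_{j\le k}\Lambda^{(k)}_{kj}x_j,\qquad
P_k=\sum_{i,j\le k}\Lambda^{(k)}_{ij}\langle u_i,x_j\rangle,
$$

with $P_0=0$. The elimination formula gives

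$$
P_k=P_{k-1}+\langle\bar u_k,\bar x_k\rangle=P_{k-1}+\tfrac14\|\bar x_k+\bar u_k\|^2-\tfrac14\|\bar x_k-\bar u_k\|^2.\tag{10}
$$

**Proposition 3.2.** *On a genuine trajectory, $\|\bar x_k\|\le2\sqrt\gamma\,\|x_0\|$ and $\|\bar u_k\|\le2\sqrt\gamma\,\|x_0\|$ for $1\le k\le N$.*

**Proof.** We first show that every formal trajectory satisfies

$$
P_{k-1}+\tfrac14\|\bar x_k+\bar u_k\|^2\le\gamma\|x_0\|^2.\tag{11}
$$

Assume that $P_k\le\gamma\|x_0\|^2$ on all formal trajectories. For $k=N$ this is (8). Fix $x_0,u_1,\dots,u_{k-1}$ and let $u_k$ vary. The sum $\bar x_k+\bar u_k$ equals $\sqrt{\pi_k}\,(x_k+u_k)$ plus terms of smaller index. By (4) it does not depend on $u_k$, and neither does $P_{k-1}$.

On the other hand, $\bar u_k$ takes every value as $u_k$ varies. We can thus choose $u_k$ so that $\bar u_k=\bar x_k$, and (10) then gives (11). In turn, (11) implies $P_{k-1}\le\gamma\|x_0\|^2$, so the induction continues down to $k=1$.

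On a genuine trajectory, $P_{k-1}\ge0$ and $P_k\ge0$ by (7) and Proposition 3.1. The first inequality and (11) give $\|\bar x_k+\bar u_k\|\le2\sqrt\gamma\|x_0\|$. The second, with (10) and (11), gives $\|\bar x_k-\bar u_k\|\le2\sqrt\gamma\|x_0\|$. The triangle inequality concludes. ∎

### 3.2 Comparison with Early Stopping

**Theorem 3.3.** *Consider a fixed-coefficient method, and let $w_1\ge\dots\ge w_N>0$ satisfy $w_i\le W_i$. Define $t_1,\dots,t_N>0$ successively by*

$$
w_kt_k^2=t_1+\dots+t_k .\tag{12}
$$

*Then*

$$
\mathcal E_N\ \ge\ \frac1{\sqrt{1+4\kappa t_N^2}} .
$$

**Proof.** We keep the notation of Section 3.1. Solving the definition of $\bar x_k$ for $x_k$ gives

$$
x_k=\frac{\bar x_k}{\sqrt{\pi_k}}+\sum_{j<k}\frac{|\Lambda^{(k)}_{kj}|}{\pi_k}\,x_j .
$$

The coefficients do not depend on $f$. Proposition 3.2 therefore yields

$$
W_k\le\frac{2\sqrt\gamma}{\sqrt{\pi_k}}+\sum_{j<k}\frac{|\Lambda^{(k)}_{kj}|}{\pi_k}\,W_j .
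$$

Multiply by $c_k^{(k)}$ and add $\sum_{j<k}c_j^{(k)}W_j$. By (9),

$$
\sum_{j\le k}c_j^{(k)}W_j\ \le\ 2\sqrt\gamma\,\frac{c_k^{(k)}}{\sqrt{\pi_k}}+\sum_{j\le k-1}c_j^{(k-1)}W_j .
$$

Since $c_k^{(k)}\le\pi_k$ and $c_k^{(k)}\le m_k$, we have $c_k^{(k)}/\sqrt{\pi_k}\le\sqrt{m_k}$. Also $W_j\ge w_k$ for $j\le k$. Telescoping gives

$$
w_km_k\ \le\ \sum_{j\le k}c_j^{(k)}W_j\ \le\ 2\sqrt\gamma\sum_{j\le k}\sqrt{m_j}.\tag{13}
$$

With $s_k=\sqrt{m_k/(4\gamma)}$, this implies $w_ks_k^2\le s_1+\dots+s_k$. Suppose that $s_j\le t_j$ for $j<k$. Then the quadratic $w_kt^2-t-\sum_{j<k}t_j$ is nonpositive at $t=s_k$. Its largest root is $t_k$, so $s_k\le t_k$.

For $k=N$ we have $m_N=1$, hence $\gamma\ge1/(4t_N^2)$. We let $\gamma\downarrow\gamma_N$ and use (6). ∎

**Corollary 3.4.** *Suppose that a fixed-coefficient method satisfies $W_i\ge c\rho^i$ for $1\le i\le N$, with $c>0$ and $0<\rho\le1$. Then, with the convention $1/0=\infty$,*

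$$
\mathcal E_N\ \ge\ \frac{c\rho^N}{1+2\sqrt\kappa\,\min\{N,\,1/(1-\rho)\}}.\tag{14}
$$

*In particular, every fixed-coefficient method satisfies $\mathcal E_N\ge\min_{1\le i\le N}W_i\,/\,(1+2N\sqrt\kappa)$.*

**Proof.** Take $w_k=c\rho^k$ and $\tau_k=w_kt_k$. Equation (12) becomes $\tau_k^2-\tau_k=\rho\,\tau_{k-1}^2$, with $\tau_0=0$. Induction gives $\tau_k\le k$ and $\tau_k\le1/(1-\rho)$. Theorem 3.3 reads $\mathcal E_N\ge w_N/\sqrt{w_N^2+4\kappa\tau_N^2}$, and $w_N\le W_1\le1$. This proves (14). For the last claim, take $\rho=1$ and $c=\min_iW_i$, which is positive by (3). ∎

If $1-\rho$ is at least a constant times $\sqrt\kappa$, as for an accelerated rate, the denominator in (14) is bounded independently of both $N$ and $\kappa$.

### 3.3 Convergence Rates of First-Order Methods

For some methods, such as the heavy-ball method, the natural iterates are the queries $y_i$. A polynomial bound holds for these as well.

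**Proposition 3.5.** *Every fixed-coefficient method satisfies*

$$
\mathcal E_N\ \ge\ \frac{\min_{0\le i<N}V_i}{1+4N^2\sqrt\kappa/(1-\kappa)} .
$$

**Proof.** The numbers $m_k$ increase from $0$ to $1$, so $m_k-m_{k-1}\ge1/N$ for some $k$. By Proposition 3.1, both $r_k^{(k)}$ and $c_k^{(k)}$ are then at least $1/N$. The second inequality in (13) gives $W_k\le2N^2\sqrt\gamma$.

Let $U_i$ be the supremum of $\|u_i\|/\|x_0\|$ over genuine trajectories. Repeat the derivation of that inequality with $\bar u_k$ in place of $\bar x_k$ and row sums in place of column sums. This gives

$$
\sum_{i\le k}r_i^{(k)}U_i\le2\sqrt\gamma\sum_{j\le k}\sqrt{m_j},
$$

so $U_k\le2N^2\sqrt\gamma$. By (4), $V_{k-1}\le4N^2\sqrt\gamma/(1-\kappa)$.

Put $V=\min_{i<N}V_i\le V_0=1$ and let $\gamma\downarrow\gamma_N$. By (6), $\mathcal E_N^{-2}\le1+16\kappa N^4/((1-\kappa)^2V^2)$, which implies the claim. ∎

**Corollary 3.6.** *Consider a fixed-coefficient method defined for all $i$. If $W_i^{1/i}\to\rho$, or if $V_i^{1/i}\to\rho$, then $\mathcal E_N^{1/N}\to\min\{1,\rho\}$.*

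**Proof.** By (3), all $W_i$ and $V_i$ are positive. The $N$-th root of the relevant running minimum therefore tends to $\min\{1,\rho\}$. By Corollary 3.4 or Proposition 3.5, this minimum is within a polynomial factor of $\mathcal E_N$. ∎

This answers the first question negatively. Since $\kappa\|y-x^*\|\le\|\nabla f(y)\|\le\|y-x^*\|$, the same rate applies to the gradient norm used in [1]. We give three examples.

**Gradient descent.** With step $1/L$ we have $W_i=(1-\kappa)^i$, so $\mathcal E_N\ge(1-\kappa)^N/(1+2/\sqrt\kappa)$ for all $N$.

**Nesterov's method.** With the standard constant momentum, the exact worst-case asymptotic factor for the distance is $1-\frac23\sqrt\kappa+o(\sqrt\kappa)$, and a single function attains it [7]. Post-processing leaves this factor unchanged. For small $\kappa$, it cannot reach the optimal rate $1-\sqrt\kappa$.

**The heavy-ball method.** For $\kappa=1/25$ and Polyak's tuning, Lessard, Recht and Packard [19] give a function on which the iterates, started at rest, approach a 3-cycle that avoids $x^*$. With (3), this gives $\inf_iV_i>0$. Hence $\mathcal E_N=\Omega(N^{-2})$, and no post-processing restores linear convergence in the worst case.

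## 4 Tightness of the Lower Bound

### 4.1 Equality for an Optimal Algorithm

We recall ITEM [6] in our notation, with a parameter $q\in[0,1)$.

> **Algorithm 2: ITEM$(q)$, after Taylor and Drori**
>
> Set $t_0=0$, $\omega_0=1$ and $z_0=x_0$. For $k\ge1$:
>
> 1. Let $t_k>0$ solve $(1-q)t_k^2=t_{k-1}^2+\omega_{k-1}t_k$, and put $\omega_k=\omega_{k-1}+2qt_k$.
> 2. Compute the gradient $g_k$ at $\displaystyle y_{k-1}=\frac{t_{k-1}^2x_{k-1}+\omega_{k-1}t_kz_{k-1}}{(1-q)t_k^2}$.
> 3. Put $x_k=y_{k-1}-g_k$ and $\omega_kz_k=\omega_{k-1}z_{k-1}+2t_k(qy_{k-1}-g_k)$.

This is a fixed-coefficient method. Induction on step 1 gives

$$
\omega_k^2=1+4qt_k^2,\qquad t_k=\frac{\omega_{k-1}+\sqrt{1+4t_{k-1}^2}}{2(1-q)} .
$$

Since $\omega_k\ge\max\{1,2\sqrt q\,t_k\}$, it follows that

$$
t_k\ge\frac k2,\qquad t_k\ge\frac{t_{k-1}}{1-\sqrt q},\qquad \omega_k\le(1-\sqrt q)^{-k}.\tag{15}
$$

The potential inequality below is from [6]. We include its short proof in our variables.

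**Proposition 4.1.** *Run ITEM$(q)$ on $f\in\mathcal F_q$, minimized at the origin with $f(0)=0$. Let $\psi_k$ be as in Proposition 2.1, with $q$ in place of $\kappa$. Then, for $k\ge1$,*

$$
\omega_k^2\|z_k\|^2+4t_k^2\psi_k\le\|x_0\|^2.\tag{16}
$$

*If $f=\frac q2\|\cdot\|^2$, then $x_k=w_kx_0$, where*

$$
w_k=\frac{t_1+\dots+t_k}{t_k^2}=\frac2{1+\omega_k}.\tag{17}
$$

**Proof.** With $u_k=g_k-qy_{k-1}$, steps 2 and 3 read

$$
t_k^2(x_k+u_k)=t_{k-1}^2x_{k-1}+t_k\omega_{k-1}z_{k-1},\qquad \omega_kz_k=\omega_{k-1}z_{k-1}-2t_ku_k .
$$

Using (5), $\phi_k\ge0$ and $t_k\ge t_{k-1}$, we get

$$
\omega_{k-1}^2\|z_{k-1}\|^2-\omega_k^2\|z_k\|^2=4\langle u_k,\,t_k^2x_k-t_{k-1}^2x_{k-1}\rangle\ \ge\ 4t_k^2\psi_k-4t_{k-1}^2\psi_{k-1},
$$

where the terms containing $t_0$ are zero. Summing gives (16).

If $f=\frac q2\|\cdot\|^2$, then $u_k=0$ and $\omega_kz_k=x_0$. Hence $t_k^2x_k=t_{k-1}^2x_{k-1}+t_kx_0$, which gives the first formula in (17). For $q>0$, the second follows from $2q\sum_{j\le k}t_j=\omega_k-1$ and $4qt_k^2=\omega_k^2-1$. For $q=0$, both expressions equal one. ∎

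**Proposition 4.2.** *For ITEM$(\kappa)$ and the numbers $w_k$ in (17), Theorem 3.3 holds with equality for every $N\ge1$ and $\kappa\in(0,1)$.*

**Proof.** The $w_k$ decrease and satisfy $w_k\le W_k$. By (17), the $t_k$ of Algorithm 2 solve (12). The theorem gives $\mathcal E_N\ge1/\omega_N$, and by (16) the output $z_N$ attains this bound. ∎

### 4.2 An Algorithm with the Largest Gain

We now show that the denominator in (14) has the right order. The construction minimizes a convex function of two coupled copies of the variable. The copies may stay far apart while their midpoint converges.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For every $0<\kappa\le1/4$ and $\rho\in[1-\sqrt\kappa/100,\,1]$, there is a fixed-coefficient method such that, for all $i,N\ge1$,*

$$
W_i\ge c\rho^i\qquad\text{and}\qquad \mathcal E_N\le\frac{66\,\rho^N}{1+\sqrt\kappa\,\min\{N,\,1/(1-\rho)\}} .
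$$

**Proof.** *The method.* Define $q$ by $\sqrt q=1-\rho^2$, so that $\sqrt q\le2(1-\rho)\le\sqrt\kappa/50$. First run ITEM$(\kappa)$ on $f$ for $n_0=\lceil2/\sqrt\kappa\rceil$ steps, and let $\tilde z=z_{n_0}$. Then run ITEM$(q)$ from the pair $X_0=(x_0,\tilde z)$ on

$$
\Phi(v,v')=f(v)+f(v')-\frac{\kappa-q}{4}\|v-v'\|^2 .
$$

Each round of this second phase uses two gradients of $f$. By induction, each component of each pair is $x_0$ minus a fixed combination of earlier gradients. The queries therefore have the form (2), which also defines the iterates $x_i$ of the whole method.

Write $X_k$ and $Y_{k-1}$ for the pairs computed in round $k$, and let $t_k,\omega_k,w_k$ refer to ITEM$(q)$. For a pair, put $\operatorname{mid}(v,v')=(v+v')/2$ and $\operatorname{dif}(v,v')=(v-v')/2$.

We normalize $x^*=0$, $f(0)=0$ and $\|x_0\|=1$. By (15) and (16) applied to the first phase, $\|\tilde z\|\le1/(n_0\sqrt\kappa)\le1/2$. Thus $\|X_0\|^2\le5/4$ and $\|\operatorname{dif}X_0\|\ge1/4$.

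*Convergence of the midpoint.* Let $H=f-\frac\kappa2\|\cdot\|^2\ge0$. For $X=(v,v')$,

$$
K(X):=\Phi(X)-\tfrac q2\|X\|^2=H(v)+H(v')+(\kappa-q)\|\operatorname{mid}X\|^2 .
$$

Both $K$ and $\frac12\|\cdot\|^2-\Phi$ are convex. Hence $\Phi\in\mathcal F_q$, and it is minimized at the origin.

The gradient step on $K$ from $Y_{k-1}$ with step size $1/(1-q)$ lands at $X_k/(1-q)$. By the descent lemma, the labels of the second phase satisfy

$$
\psi_k\ge(1-q)\,K\Big(\frac{X_k}{1-q}\Big)\ge(\kappa-q)\|\operatorname{mid}X_k\|^2 .
$$

Since $\kappa-q\ge\kappa/2$, inequality (16) gives, for every $f\in\mathcal F_\kappa$,

$$
\|\operatorname{mid}X_k\|\le\frac1{\sqrt\kappa\,t_k}.\tag{18}
$$

*Upper bound on $\mathcal E_N$.* Let $\ell=\min\{N,1/(1-\rho)\}$, and note that $n_0+1\le3/\sqrt\kappa$. If $N<2(n_0+1)$, then $\rho^N\ge0.94$ and $\sqrt\kappa\,\ell\le6$, so the claimed bound exceeds one.

Otherwise, the method completes $n=\lfloor(N-n_0)/2\rfloor\ge N/4$ rounds, and we return $\operatorname{mid}X_n$. Put $j=\min\{n,\lfloor1/(2\sqrt q)\rfloor\}$, with $j=n$ if $q=0$. Then $j\ge\ell/8$ and $(1-\sqrt q)^j\ge1/2$. By (15),

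$$
t_n\ge\frac j2(1-\sqrt q)^{-(n-j)}\ge\frac{\ell}{32}\,\rho^{-2n}.
$$

Also $\rho^{2n}\le\rho^{N-n_0-1}\le\rho^N/0.97$. By (18), $\mathcal E_N\le33\rho^N/(\sqrt\kappa\,\ell)$. The claimed bound follows because $\sqrt\kappa\,\ell\ge1$ in this case.

*Lower bound on $W_i$.* Take $f=\frac\kappa2\|\cdot\|^2$. The second phase then decouples, with curvature $\kappa$ for the midpoint and $q$ for the difference. By (17),

$$
\operatorname{mid}X_k=(1-\kappa)\operatorname{mid}Y_{k-1},\qquad \operatorname{dif}X_k=(1-q)\operatorname{dif}Y_{k-1}=w_k\operatorname{dif}X_0 .
$$

Round $k$ corresponds to the indices $i=n_0+2k-1$ and $i=n_0+2k$. Each iterate $x_i$ is $1-\kappa$ times its query, so

$$
x_i=\operatorname{mid}X_k\pm\frac{1-\kappa}{1-q}\,w_k\operatorname{dif}X_0,\qquad\text{and}\qquad \|x_i\|\ge\frac3{16}w_k-\frac1{\sqrt\kappa\,t_k}.
$$

For $k\ge20/\sqrt\kappa$, we have

$$
\frac1{t_kw_k}=\frac{1+\omega_k}{2t_k}\le\frac1{t_k}+\sqrt q\le\frac{\sqrt\kappa}{10}+\frac{\sqrt\kappa}{50}\le\frac{\sqrt\kappa}8 .
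$$

For these rounds, (15) and (17) give $W_i\ge w_k/16\ge\rho^{2k}/16\ge\rho^i/16$.

All remaining indices satisfy $i\le43/\sqrt\kappa$. Since $\kappa\le1/4$, inequality (3) gives $W_i\ge\exp(-3i\sqrt\kappa)$. On these indices, this is bounded below by an absolute constant. ∎

Taking $\rho=1$ answers the second question. For $\kappa\le1/4$ and all $N\ge1$,

$$
\sup_{\text{fixed-coefficient methods}}\ \frac{\min_{1\le i\le N}W_i}{\mathcal E_N}=\Theta\big(1+N\sqrt\kappa\big),
$$

with absolute constants, which we have not optimized.

### 4.3 Adaptive Coefficients

The restriction to fixed coefficients cannot simply be dropped. Consider a method that queries $y_0=x_0$ and $y_1=x_0-g_1/\kappa$. If $\nabla f(y_1)=0$, it queries $x_0$ forever after. Otherwise it runs ITEM$(\kappa)$ from $x_0$.

Returning $y_1$ in the first case and the output of ITEM in the second shows that $\mathcal E_N$ decays geometrically. Yet $f=\frac\kappa2\|\cdot\|^2$ gives $W_i\ge1-\kappa$ for all $i\ne2$, and $W_2>0$ by (3). The gain over early stopping is thus exponential. This example is artificial, and we do not know whether a polynomial bound holds for the iterates of online RNA.
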